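\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}

\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\Prob{\mathbb{P}}
\def\Exp{\mathbb{E}}
\def\Av{\mathsf{E}}
\def\KL{\mathrm{KL}}
\def\one{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{\it Remark}

\begin{document}

\title{From quadratic to optimal measurement bounds for sampling along Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Magnetic Resonance Imaging (MRI) and other applications of compressed sensing, successive measurements must be close to each other. Chauffert, Ciuciu, Weiss and Gamboa proposed to select them with a reversible Markov chain. They showed that $O(\epsilon^{-1}L^2s^2\log(n/\eta))$ steps suffice to recover all $s$-sparse signals of dimension $n$ with probability $1-\eta$, where $\epsilon$ is the spectral gap and $L$ is the coherence of the sampling scheme. In this paper, we prove that
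$O\bigl(\epsilon^{-1}Ls\,[\log(2s)\log(en/s)+\log(1/\eta)]\bigr)$
steps suffice, and that this order is optimal in the worst case, jointly in all five parameters. The reconstruction is stable and robust to noise, and the chain may be non-reversible or periodic. In the worst case, dependence thus costs exactly the inverse spectral gap, without the extra logarithm that a mixing time argument requires.
\end{abstract}

\section{Introduction}

Compressed sensing \cite{Candes06,Donoho06} studies the reconstruction of sparse signals from few linear measurements. In MRI \cite{Lustig07}, these measurements must be chosen among the rows $a_i^*$ of a fixed unitary matrix $A$. If $A_m$ is made of the $m$ selected rows, the signal $x$ is estimated by
\begin{equation}
\label{eq:minL1}
\underset{A_m w=A_m x}{\operatorname{argmin}}\ \|w\|_1 .
\end{equation}
Variable density sampling selects row $i$ with probability $\pi_i=\|a_i\|_\infty^2/L$, where $L=\sum_i\|a_i\|_\infty^2$.

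Independent sampling is by now well understood. After the works \cite{RV08,Bourgain14,HR17}, it was shown in \cite{BDJR21} that $O(Ls\log^2(2Ls)\log n)$ independent rows allow the recovery of all $s$-sparse signals. Burstein, Iosevich and Krause \cite{BIK26} recently obtained $O(s\log(2s)\log(en/s))$ when all entries of $A$ have the same modulus, that is, when $L=1$. This matches the lower bound of B{\l}asiok et al.\ \cite{Blasiok23} for Walsh matrices.

Independent locations do not form a trajectory that a scanner can follow. For this reason, Chauffert, Ciuciu, Weiss and Gamboa let the row index follow a Markov chain, and proved the following result.

\begin{thm}[\cite{CCWG13}, Proposition 2]
\label{thm:source}
Let the rows be selected by an irreducible reversible chain $P$ with spectral gap $\epsilon(P)$, started from its invariant distribution $\pi$. If
\begin{equation*}
m\geq C\,\frac{L^2s^2}{\epsilon(P)}\log(2n^2/\eta),
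\end{equation*}
where $C$ is an absolute constant, then \eqref{eq:minL1} recovers all $s$-sparse signals with probability at least $1-\eta$.
\end{thm}

A bound linear in $s$ was left open in \cite{CCWG13} and again in \cite[Remark 7]{CCKW14}. One can reduce to independent sampling by waiting for the chain to mix between two retained samples. The waiting time can however be of order $\epsilon(P)^{-1}\log n$, as on bounded degree expanders, so this reduction loses a factor $\log n$.

We will show (Proposition~\ref{prop:main}) that the condition
\begin{equation}
\label{eq:main}
m\geq C\,\frac{Ls}{\epsilon(P)}\Bigl[\log(2s)\log\frac{en}{s}+\log\frac1\eta\Bigr]
\end{equation}
is sufficient, for every $A$ and every irreducible chain, reversible or not. We will also show (Proposition~\ref{prop:lower}) that only the constant $C$ can be improved. As a recovery guarantee, \eqref{eq:main} extends the rate of \cite{BIK26} to dependent rows and to arbitrary coherence, and $L$ does not enter the logarithms.

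Our proof splits a signal into amplitude levels as in \cite{Bourgain14,HR17}. From \cite{BIK26} it takes the idea of paying for the corrections made at all levels with a single relative entropy. In \cite{BIK26}, these corrections are located on the sample and on an independent copy of it. The symmetrization behind this is not available for a Markov chain. We make the corrections with respect to $\pi$ instead, and must then control the visits of the trajectory to the small set where the approximation is wrong. This set is too expensive to describe, by a factor $\log s$. We recover that factor by counting the time windows that meet the set rather than the visits themselves.

\subsection*{Notation}

We work in a slightly more general setting. Let $G$ be a finite set, let $n\geq2$, and let $A\in\C^{G\times n}$ satisfy $A^*A=I_n$. Its rows are denoted by $a_i^*$. Let $\pi$ be any positive probability on $G$, and set
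\begin{equation*}
L=\max_{i\in G}\frac{\|a_i\|_\infty^2}{\pi_i}\geq1,\qquad \mu=L\pi .
\end{equation*}
For the distribution $\pi$ of Theorem~\ref{thm:source}, this is the same $L$ as above. We write $\mu(g)=\sum_i\mu_ig(i)$, and $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$.

Let $(X_l)_{l\geq1}$ be an irreducible Markov chain on $G$, with transition matrix $P$ and invariant distribution $\pi$, such that $X_1\sim\pi$. Following \cite{Chatterjee23}, its spectral gap is
\begin{equation*}
\epsilon(P)=\min_{\pi(g)=0,\ \|g\|_\pi=1}\|(I-P)g\|_\pi\in(0,2].
\end{equation*}
For a reversible chain this is one minus the second largest eigenvalue, as in \cite{CCWG13}. For any transition matrix $R$, we denote by $\lambda(R)$ its norm on the centered functions in $L^2$ of the invariant distribution.

The matrix $A_m$ has rows $a_{X_l}^*/\sqrt{m\pi_{X_l}}$, $1\leq l\leq m$. This normalization has no effect on \eqref{eq:minL1}. The $\ell_1$ distance from $x$ to the $s$-sparse vectors is $\sigma_s(x)$. Relative entropy is denoted by $\KL$, logarithms are natural unless a base is shown, and $C,c$ are positive absolute constants that may change from line to line.

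\section{Theoretical result}

Fix an integer $1\leq s\leq n$. Let $S_0\geq64$ be an absolute integer constant, to be chosen in Lemma~\ref{lem:core}, and set
\begin{gather*}
S=S_0s,\qquad D=\log(en/s),\qquad T=\lceil\log S\rceil,\\
\delta=S^{-3},\qquad \rho_k=2^{-k}.
\end{gather*}
Let $K$ be the largest integer such that $\rho_K^2\geq T/S$. Then $1\leq K\leq T$, $4^K\leq S$ and $\rho_K^2<4T/S$.

\subsection{Independent sampling of the coefficients}

The chain plays no role in this subsection. Let $\varphi_1,\dots,\varphi_{4n}$ be the real and imaginary parts of the $n$ functions $i\mapsto A_{ij}/\sqrt{\mu_i}$, together with their opposites. They satisfy $|\varphi_j|\leq1$ and $\mu(\varphi_j^2)\leq1$. For a probability $p$ on $\{1,\dots,4n\}$, let
\begin{equation*}
f_p=\sum_jp_j\varphi_j,\qquad F_p=\sum_jp_j\varphi_j^2 .
\end{equation*}
Then $|f_p|\leq1$, $F_p\leq1$ and $\mu(F_p)\leq1$. Let $u$ be the uniform probability on $\{1,\dots,4n\}$. The signals of interest will be represented by the class
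\begin{equation*}
\mathcal P=\bigl\{p:\ \KL(p\|u)\leq D,\ \ 1/S\leq\mu(f_p^2)\leq2/S\bigr\}.
\end{equation*}

We first use Maurey's empirical method \cite{Pisier81,RV08}. An \textit{$r$-term average} for $p$ is a function $\tilde f=\frac1r\sum_{l=1}^r\varphi_{J_l}$, where the $J_l$ are independent with law $p$. If $p\in\mathcal P$, the law of $(J_1,\dots,J_r)$ has relative entropy at most $rD$ with respect to $u^{\otimes r}$. The symbol $\Av$ will always denote expectation over such auxiliary draws, and never over the chain.

\begin{lemma}
\label{lem:maurey}
An $r$-term average satisfies $\Av(\tilde f-f_p)^2\leq F_p/r$ on $G$. If $0<\rho\leq1$ and $r\geq16T/\rho^2$, then also
\begin{equation}
\label{eq:tail}
\Av\,\one\{|\tilde f-f_p|>\rho\}\leq\delta F_p\quad\text{on }G.
\end{equation}
\end{lemma}

\begin{proof}
Fix $i\in G$ and let $F=F_p(i)$. The variable $\zeta=\varphi_{J_1}(i)-f_p(i)$ is centered, with $|\zeta|\leq2$ and $\Av\zeta^2\leq F$. This gives the first claim.

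Since $e^x\leq1+x+x^2$ on $[-1,1]$, we have $\Av e^{\pm\rho\zeta/2}\leq e^{\rho^2F/4}$. Let $y=r\rho^2/4\geq4T$ and $Z=r\rho(\tilde f(i)-f_p(i))/2$. By independence, and then by convexity in $F\in[0,1]$,
\begin{equation*}
\Av(\cosh Z-1)\leq e^{yF}-1\leq Fe^y .
\end{equation*}
If $|\tilde f(i)-f_p(i)|>\rho$, then $|Z|>2y$ and $\cosh Z-1\geq e^{2y}/4$. This event thus has probability at most $4Fe^{-y}\leq4FS^{-4}\leq\delta F$.
\end{proof}

The next lemma describes the level sets of $f_p$ at a total cost of order $DT$. It is a randomized form of the entropic descent of \cite{BIK26}. We confine the descent to sets $\Omega_k$ of controlled measure, which makes the cost independent of $L$ and of the size of $G$.

\begin{lemma}
\label{lem:code}
For $1\leq k\leq K$, there are a probability $\nu_k$ on a countable set $\mathcal Z_k$ and a map $z\mapsto B(z)$ from $\mathcal Z_k$ to the subsets of $G$ with the following property. For every $p\in\mathcal P$, there are finitely valued random variables $Z_k\in\mathcal Z_k$ such that $B_k=B(Z_k)$ and $D_k=\KL(\mathrm{law}(Z_k)\|\nu_k)$ satisfy
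\begin{gather}
\mu\bigl(B_k\cap\{|f_p|\leq3\rho_k\}\bigr)\leq\delta\quad\text{almost surely},\label{eq:code1}\\
\Av\,\mu(B_k)\geq\tfrac12\,\mu(|f_p|>5\rho_k)-\delta,\label{eq:code2}\\
\textstyle\sum_{k=1}^K\rho_k^2D_k\leq16DT.\label{eq:code3}
\end{gather}
\end{lemma}

\begin{proof}
Fix $p\in\mathcal P$. We start from $q=u$ and run rounds $k=1,\dots,K$, without resetting $q$ between them.

Round $k$ begins by drawing a new $4^k$-term average $\hat f$ for $p$ and setting $\Omega_k=\{|\hat f|>\rho_k\}$. Since $\mu(\hat f^2)\leq1$, we have $\mu(\Omega_k)\leq4^k\leq S$. Then, as long as the set
\begin{equation*}
\Delta=\{i\in\Omega_k:\ |f_p(i)-f_q(i)|>\rho_k\}
\end{equation*}
has $\mu(\Delta)>\delta$, we make a \textit{correction}. We draw $i$ from $\mu$ conditioned on $\Delta$, let $\sigma$ be the sign of $f_p(i)-f_q(i)$, and replace $q$ by the probability proportional to $q_je^{\sigma\rho_k\varphi_j(i)}$. By Hoeffding's lemma, this changes $\KL(p\|q)$ by
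\begin{multline*}
-\sigma\rho_kf_p(i)+\log\sum_jq_je^{\sigma\rho_k\varphi_j(i)}\\
\leq-\rho_k|f_p(i)-f_q(i)|+\rho_k^2/2\leq-\rho_k^2/2 .
\end{multline*}
Relative entropy is nonnegative, so the numbers $N_k$ of corrections in the successive rounds satisfy
\begin{equation}
\label{eq:budget}
\textstyle\sum_{k=1}^K\rho_k^2N_k\leq2D .
\end{equation}
At the end of round $k$, we set $B_k=\Omega_k\cap\{|f_q|>4\rho_k\}$.

At that time $\mu(\Delta)\leq\delta$. The points of $B_k$ where $|f_p|\leq3\rho_k$ lie in $\Delta$, which gives \eqref{eq:code1}. The points of $\Omega_k\setminus B_k$ where $|f_p|>5\rho_k$ also lie in $\Delta$. By Lemma~\ref{lem:maurey} and Chebyshev's inequality, a point where $|f_p|>5\rho_k$ belongs to $\Omega_k$ with probability at least $15/16$. This gives \eqref{eq:code2}.

Let $Z_k$ record, for each round $j\leq k$, the $4^j$ indices drawn and the list of the $N_j$ pairs $(i,\sigma)$. Let $\mathcal Z_k$ be the set of all records of this format. A record determines the sets $\Omega_j$ and the successive values of $q$ without any reference to $p$. It therefore determines $B_k$, and this defines the map $B$.

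We define $\nu_k$ by generating the rounds $j\leq k$ as follows. The $4^j$ indices are independent with law $u$. If the resulting set $\Omega_j$ is empty, so is the list. Otherwise the list has length $N\geq0$ with probability $2^{-N-1}$. Its pairs are independent, each made of a point drawn from $\mu$ conditioned on $\Omega_j$ and of an independent fair sign.

In the actual procedure, a pair $(i,\sigma)$ has conditional probability at most $\mu_i/\delta$. The list of round $j$ thus contributes a factor at most
\begin{equation*}
2\,(4\mu(\Omega_j)/\delta)^{N_j}\leq2\,(4S^4)^{N_j}\leq e^{1+5TN_j}
\end{equation*}
to the likelihood ratio. Taking the indices into account, we get
\begin{equation*}
D_k\leq\sum_{j\leq k}\bigl(4^jD+1+5T\,\Av N_j\bigr).
\end{equation*}
Since $\sum_{k\geq j}\rho_k^2\leq\frac43\rho_j^2$, Eq.~\eqref{eq:budget} yields
$\sum_k\rho_k^2D_k\leq\frac43(KD+1+10TD)\leq16DT$.
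\end{proof}

\subsection{Markovian sampling}

We need a bound on Laplace transforms that keeps its strength for rare events. We obtain it with the operator comparison of Le\'on and Perron \cite{LP04}, extended to non-reversible chains in \cite{Miasojedow12}.

\begin{lemma}
\label{lem:laplace}
Let $U_1,\dots,U_b$ be a stationary finite Markov chain with marginal $\omega$ and transition matrix $R$. Assume that $\lambda(R)\leq\lambda$, where $0<\lambda\leq1/4$. For a positive function $v$ on the state space,
\begin{equation*}
\Exp\prod_{l=1}^bv(U_l)\leq
\begin{cases}
e^{-\frac34b\,\omega(1-v)}&\text{if }v\leq1,\\
e^{2b\,\omega(v-1)}&\text{if }1\leq v\leq\frac1{2\lambda}.
\end{cases}
\end{equation*}
\end{lemma}

\begin{proof}
We work in $L^2(\omega)$ and identify $v$ with a multiplication operator. Let $\Pi$ be the projection on the constants and let $\Lambda=\Pi+\sqrt\lambda(I-\Pi)$. Then $R=\Lambda R'\Lambda$, where $R'=\Pi+(R-\Pi)/\lambda$ has norm at most one. Since $\Lambda1=1$, the expectation equals
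\begin{equation*}
\bigl\langle1,\Lambda v\Lambda\,(R'\Lambda v\Lambda)^{b-1}1\bigr\rangle\leq\|\Lambda v\Lambda\|^b .
\end{equation*}
The norm $\|\Lambda v\Lambda\|=\|\sqrt v\Lambda^2\sqrt v\|$ is the maximum of
\begin{equation}
\label{eq:form}
\lambda\,\omega(vg^2)+(1-\lambda)\,\omega(\sqrt v\,g)^2
\end{equation}
under the constraint $\omega(g^2)=1$. If $v\leq1$, then \eqref{eq:form} is at most $\lambda+(1-\lambda)\omega(v)\leq1-\frac34\omega(1-v)$. In the second case, let
\begin{equation*}
r=\omega\Bigl(\frac{(1-\lambda)v}{1-\lambda v}\Bigr)=1+\omega\Bigl(\frac{v-1}{1-\lambda v}\Bigr),
\end{equation*}
so that $1\leq r\leq1+2\omega(v-1)$. By the Cauchy--Schwarz inequality, the second term of \eqref{eq:form} is at most $r\,\omega((1-\lambda v)g^2)$. Hence \eqref{eq:form} is at most $r$. In both cases we conclude with $1+x\leq e^x$.
\end{proof}

We first treat a stationary chain $Y_1,\dots,Y_M$ on $G$, with marginal $\pi$ and a transition matrix $Q$ such that $\lambda(Q)\leq1/4$. We assume that $M=2Tb$ for an integer $b$, and write
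\begin{equation*}
t=M/L,\qquad \Sigma(g)=\sum_{l=1}^Mg(Y_l).
\end{equation*}
Cut $\{1,\dots,M\}$ into $2b$ intervals of length $T$, and call the odd-numbered ones \textit{windows}. For $B\subset G$, let $V(B)$ be the number of windows during which the chain visits $B$.

\begin{lemma}
\label{lem:four}
Let $g:G\to[0,1]$ and $B\subset G$. Each of the following random variables $\Gamma$ satisfies $\Exp\,e^\Gamma\leq1$:
\begin{align}
&t\mu(g)/3-\Sigma(g),\label{eq:a}\\
&\Sigma(g)/2-2t\mu(g),\label{eq:b}\\
&t\mu(B)/18-V(B),\quad\text{provided that }T\pi(B)\leq1,\label{eq:c}\\
&T\,V(B)-3St\mu(B).\label{eq:d}
\end{align}
\end{lemma}

\begin{proof}
Note that $M\pi=t\mu$. For \eqref{eq:a} and \eqref{eq:b}, apply Lemma~\ref{lem:laplace} with $\lambda=1/4$ to $v=e^{-g}$ and to $v=e^{g/2}$, and use $1-e^{-g}\geq g/2$ and $e^{g/2}-1\leq g$.

The pieces of trajectory $U_1,\dots,U_b$ seen in the windows form a stationary Markov chain. If $g_1,g_2$ are centered functions of a piece, then
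$\Exp\,g_1(U_1)g_2(U_2)=\langle\bar g_1,Q^{T+1}\bar g_2\rangle_\pi$.
Here $\bar g_1$ is the conditional expectation of $g_1$ given the last point, and $\bar g_2$ is that of $g_2$ given the first point. Lemma~\ref{lem:laplace} therefore applies to this chain with $\lambda=4^{-T-1}$.

Let $N$ be the number of visits to $B$ in one window, and let $h=\Prob(N>0)$. We have $h\leq\Exp N=T\pi(B)$, and
\begin{equation*}
\operatorname{Var}N\leq T\pi(B)\Bigl(1+2\sum_{j\geq1}4^{-j}\Bigr)\leq2T\pi(B).
\end{equation*}
If $T\pi(B)\leq1$, the second moment inequality gives $h\geq T\pi(B)/3$. Taking $v=\exp(-\one\{N>0\})$, we obtain
$\Exp e^{-V(B)}\leq e^{-bh/3}\leq e^{-t\mu(B)/18}$, which proves \eqref{eq:c}.

Finally, take $v=\exp(T\one\{N>0\})$, which is at most $1/(2\lambda)$. Then $\Exp e^{TV(B)}\leq\exp(2be^Th)\leq\exp(e^Tt\mu(B))$. Since $e^T\leq3S$, this proves \eqref{eq:d}.
\end{proof}

The factor $T$ in \eqref{eq:d} is the gain announced in the introduction. It has no analogue for $\Sigma(\one_B)$, because the chain may stay for a long time in a rare set once it has entered it.

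To make these estimates uniform, we recall the PAC-Bayesian form of the union bound. It was applied to lower tails of quadratic forms in \cite{Oliveira16}.

\begin{thm}[see \cite{Catoni07}]
\label{thm:pac}
Let $\nu_0$ be a probability on a countable set, and let $(\Gamma_z)$ be random variables indexed by this set, with $\Exp\,e^{\Gamma_z}\leq1$. Let $\xi>0$. With probability at least $1-e^{-\xi}$, all finitely supported probabilities $\nu$ satisfy
\begin{equation*}
\textstyle\sum_z\nu(z)\Gamma_z\leq\KL(\nu\|\nu_0)+\xi .
\end{equation*}
\end{thm}
\noindent Indeed, Markov's inequality gives $\sum_z\nu_0(z)e^{\Gamma_z}\leq e^\xi$ with this probability, and the claim then follows from Jensen's inequality. We can now bound the sampled energy from below.

\begin{lemma}
\label{lem:core}
There are absolute constants $S_0$ and $C_1$ such that the following holds. If $\xi>0$ and $t\geq C_1S(DT+\xi)$, then with probability at least $1-4e^{-\xi}$,
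\begin{equation}
\label{eq:core}
\Sigma(f_p^2)\geq\frac{t}{10^4S}\quad\text{for all }p\in\mathcal P .
\end{equation}
\end{lemma}

\begin{proof}
We will use Theorem~\ref{thm:pac} twice with parameter $\xi$, and twice with parameter $\xi_k=\xi+k$ for each $1\leq k\leq K$. Neither the priors $\nu_0$ nor the variables $\Gamma_z$ will depend on $p$. The total failure probability is at most $2e^{-\xi}\sum_{k\geq0}e^{-k}\leq4e^{-\xi}$. We fix a trajectory outside the failure events, then any $p\in\mathcal P$, and we write $f=f_p$. In this proof, $C$ does not depend on $S_0$ or $C_1$.

The first use is with \eqref{eq:b} for $g=\varphi_j^2$, with $\nu_0=u$ and $\nu=p$. For $C_1\geq1$ it gives
\begin{equation}
\label{eq:envelope}
\Sigma(F_p)\leq4t+2(D+\xi)\leq5t .
\end{equation}

\textit{Large values.} Fix $1\leq k\leq K$ and take $Z_k$, $B_k$ from Lemma~\ref{lem:code}. By \eqref{eq:code1}, and since $\pi\leq\mu$ and $\rho_k^2\geq T/S$,
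\begin{equation*}
T\pi(B_k)\leq T\Bigl(\frac{2}{9S\rho_k^2}+\delta\Bigr)\leq1
\end{equation*}
almost surely. Let $\Gamma_z$ be the variable \eqref{eq:c} for $B(z)$ if $T\pi(B(z))\leq1$, and let $\Gamma_z=0$ otherwise. Theorem~\ref{thm:pac} with $\nu_0=\nu_k$, together with \eqref{eq:code2}, yields
\begin{equation}
\label{eq:many}
\Av V(B_k)\geq\frac t{36}\mu(|f|>5\rho_k)-t\delta-D_k-\xi_k .
\end{equation}

We must now exclude that these visits occur where $f$ is small. Let $r_k=16T4^k$, let $\tilde f$ be an $r_k$-term average for $p$, independent of $Z_k$, and set
\begin{equation*}
B_k'=B_k\cap\{|\tilde f|\leq2\rho_k\}.
\end{equation*}
At a point of $B_k'$, either $|f|\leq3\rho_k$ or $|\tilde f-f|>\rho_k$. So \eqref{eq:code1} and \eqref{eq:tail} give $\Av\mu(B_k')\leq2\delta$. The set $B_k'$ is a fixed function of $Z_k$ and of the $r_k$ indices defining $\tilde f$. We can thus apply Theorem~\ref{thm:pac} to \eqref{eq:d} with $\nu_0=\nu_k\otimes u^{\otimes r_k}$, and we get
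\begin{align}
\Av V(B_k')&\leq\bigl(6St\delta+D_k+r_kD+\xi_k\bigr)/T\notag\\
&\leq6St\delta+D_k+16\cdot4^kD+\xi_k .\label{eq:few}
\end{align}

Let $n_k$ be the number of $l\leq M$ such that $|f(Y_l)|>\rho_k$. A window that meets $B_k$ but not $B_k'$ contains a point where $|\tilde f|>2\rho_k$. At this point, $|f|>\rho_k$ or $|\tilde f-f|>\rho_k$. Hence
\begin{equation*}
n_k\geq V(B_k)-V(B_k')-\Sigma\bigl(\one\{|\tilde f-f|>\rho_k\}\bigr).
\end{equation*}
We apply $\Av$ to this inequality. By \eqref{eq:tail} and \eqref{eq:envelope}, the last sum has expectation at most $5t\delta$. With \eqref{eq:many} and \eqref{eq:few}, we obtain
\begin{equation*}
n_k\geq\frac t{36}\mu(|f|>5\rho_k)-\frac{7t}{S^2}-2D_k-2\xi_k-16\cdot4^kD .
\end{equation*}
Since $\sum_k\rho_k^2\one\{|f|>\rho_k\}\leq\frac43f^2$, we have $\Sigma(f^2)\geq\frac34\sum_k\rho_k^2n_k$. Set $E_1=\sum_{k=1}^K\rho_k^2\,\mu(|f|>5\rho_k)$. Using \eqref{eq:code3}, $K\leq T$ and $\sum_k\rho_k^2\xi_k\leq\xi+1$, we find
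\begin{equation}
\label{eq:large}
\Sigma(f^2)\geq\frac t{48}E_1-\frac{Ct}{S^2}-C(DT+\xi).
\end{equation}

\textit{Small values.} Let now $\tilde f$ be an $r$-term average for $p$, with $r=S_0S$. Set $g=\min(|f|,\rho_K)$, $\tilde g=\min(|\tilde f|,\rho_K)$ and $E_0=\mu(g^2)$. Theorem~\ref{thm:pac}, applied to \eqref{eq:a} for the function $\tilde g^2/\rho_K^2$ with $\nu_0=u^{\otimes r}$, gives
\begin{equation*}
\Av\Sigma(\tilde g^2)\geq\tfrac t3\,\Av\mu(\tilde g^2)-\rho_K^2(rD+\xi).
\end{equation*}
By Lemma~\ref{lem:maurey}, $\Av(\tilde g-g)^2\leq F_p/r$. The inequality $x^2\geq y^2/2-(x-y)^2$ and \eqref{eq:envelope} then imply
\begin{equation*}
\Av\mu(\tilde g^2)\geq\frac{E_0}2-\frac1r,\qquad
\Sigma(g^2)\geq\frac{\Av\Sigma(\tilde g^2)}2-\frac{5t}r .
\end{equation*}
As $f^2\geq g^2$ and $\rho_K^2r\leq4S_0T$, it follows that
\begin{equation}
\label{eq:small}
\Sigma(f^2)\geq\frac t{12}E_0-\frac{6t}{S_0S}-2S_0DT-\xi .
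\end{equation}

\textit{End of the proof.} Where $|f|\leq5\rho_K$, we have $f^2\leq25g^2$. Elsewhere, the smallest $k\geq1$ with $|f|>5\rho_k$ satisfies $k\leq K$ and $|f|\leq10\rho_k$. Therefore
\begin{equation*}
1/S\leq\mu(f^2)\leq25E_0+100E_1,
\end{equation*}
and one of $E_0$, $E_1$ is at least $1/(125S)$. Since $S\geq S_0$, either \eqref{eq:large} or \eqref{eq:small} gives
\begin{equation*}
\Sigma(f^2)\geq\frac tS\Bigl(\frac1{6000}-\frac C{S_0}-\frac{CS_0}{C_1}\Bigr).
\end{equation*}
We obtain \eqref{eq:core} by choosing first $S_0$, then $C_1$, large enough.
\end{proof}

We now return to the chain $(X_l)$ and state our main result.

\begin{prop}
\label{prop:main}
There is an absolute constant $C$ with the following property. Let $1\leq s\leq n$ and $0<\eta<1$, and assume that
\begin{equation*}
m\geq C\,\frac{Ls}{\epsilon(P)}\Bigl[\log(2s)\log\frac{en}{s}+\log\frac1\eta\Bigr].
\end{equation*}
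Then, with probability at least $1-\eta$, all $z\in\C^n$ such that $\|z\|_1\leq4\sqrt s\|z\|_2$ satisfy
\begin{equation}
\label{eq:RE}
\|A_mz\|_2\geq\|z\|_2/400 .
\end{equation}
On this event, for all $x\in\C^n$, $y\in\C^m$ and $\tau\geq\|A_mx-y\|_2$, any minimizer $\hat x$ of $\|w\|_1$ subject to $\|A_mw-y\|_2\leq\tau$ satisfies
\begin{equation}
\label{eq:stable}
\|\hat x-x\|_2\leq\max\bigl(\sigma_s(x)/\sqrt s,\ 800\,\tau\bigr).
\end{equation}
In particular, whenever $x$ is $s$-sparse, \eqref{eq:minL1} has $x$ as its only solution.
\end{prop}

\begin{proof}
\textit{Thinning.} Let $\theta=\epsilon(P)/5$. Mark each time $l\geq1$ with probability $\theta$, independently of the other times and of the chain. The positions $Y_1,Y_2,\dots$ at the marked times form a stationary chain with transition matrix
\begin{equation*}
Q=\sum_{j\geq1}\theta(1-\theta)^{j-1}P^j=\theta P\bigl(I-(1-\theta)P\bigr)^{-1}.
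\end{equation*}
If $\pi(g)=0$, then
\begin{equation*}
\|(I-(1-\theta)P)g\|_\pi\geq(\epsilon(P)-\theta)\|g\|_\pi=4\theta\|g\|_\pi .
\end{equation*}
Hence $\lambda(Q)\leq1/4$.

Let $\xi=\log(16/\eta)$. If $C$ is large enough, then $\theta m\geq16T$ and $\theta m\geq4LC_1S(DT+\xi)$. Choose a multiple $M$ of $2T$ in $[\theta m/4,\theta m/2]$. By Lemma~\ref{lem:core}, \eqref{eq:core} fails with probability at most $\eta/4$. By Markov's inequality, outside a set of trajectories $(X_l)$ of probability at most $\eta$, it fails with conditional probability at most $1/4$.

Fix a trajectory outside this set. By Chebyshev's inequality, at least $M$ of the times $l\leq m$ are marked, except with probability at most $4/(\theta m)\leq1/4$. So, for any $p\in\mathcal P$, the sum of $f_p(X_l)^2$ over the marked $l\leq m$ is at least $M/(10^4LS)$ with conditional probability at least $1/2$. The conditional mean of this sum is $\theta\sum_{l\leq m}f_p(X_l)^2$. As $M\geq\theta m/4$, we get
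\begin{equation}
\label{eq:full}
\frac Lm\sum_{l=1}^mf_p(X_l)^2\geq\frac1{8\cdot10^4S}\quad\text{for all }p\in\mathcal P .
\end{equation}

\textit{Proof of \eqref{eq:RE}.} By homogeneity, assume that $\|z\|_2^2=2/S$. The function $\phi(i)=(Az)_i/\sqrt{\mu_i}$ satisfies
\begin{equation*}
\mu(|\phi|^2)=\frac2S,\qquad\|A_mz\|_2^2=\frac Lm\sum_{l=1}^m|\phi(X_l)|^2 .
\end{equation*}
After multiplying $z$ by $\sqrt{-1}$ if necessary, $f=\operatorname{Re}\phi$ satisfies $1/S\leq\mu(f^2)\leq2/S$. Splitting $\operatorname{Re}z$ and $\operatorname{Im}z$ into positive and negative parts, we can write $f=\sum_jp_j^0\varphi_j$ with $p^0\geq0$, $\|p^0\|_2=\|z\|_2$ and
\begin{equation*}
\|p^0\|_1\leq\sqrt2\|z\|_1\leq8\sqrt{s/S}\leq1 .
\end{equation*}
Since $f_u=0$, the probability $p=p^0+(1-\|p^0\|_1)u$ satisfies $f_p=f$. By Jensen's inequality,
\begin{equation*}
\KL(p\|u)\leq\log(4n\|p\|_2^2)\leq\log(2+16n/S)\leq D .
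\end{equation*}
(A similar representation is used in \cite[Lemma 2.3]{BIK26}.) Thus $p\in\mathcal P$, and \eqref{eq:full} gives $\|A_mz\|_2^2\geq\|z\|_2^2/(16\cdot10^4)$.

\textit{Proof of \eqref{eq:stable}.} Let $z=\hat x-x$, and let $J$ index $s$ entries of $x$ of largest modulus. From $\|\hat x\|_1\leq\|x\|_1$ we get $\|z_{J^c}\|_1\leq\|z_J\|_1+2\sigma_s(x)$, and so
\begin{equation*}
\|z\|_1\leq2\sqrt s\|z\|_2+2\sigma_s(x).
\end{equation*}
If $\|z\|_1>4\sqrt s\|z\|_2$, this implies $\|z\|_2\leq\sigma_s(x)/\sqrt s$. Otherwise \eqref{eq:RE} applies, and $\|z\|_2\leq400\|A_mz\|_2\leq800\tau$.
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{thm:source}, the chain may start anywhere, for instance at the center of $k$-space. The rows then have unit norm, so $L\leq n$ and $\pi_i\geq1/(nL)\geq n^{-2}$. Conditioning on $X_1$ thus multiplies the failure probability by at most $n^2$. Replacing $\eta$ by $\eta/n^2$ only changes the constant in \eqref{eq:main}, because $\log n\leq3\log(2s)\log(en/s)$.
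\end{remark}

\begin{remark}
The second order chains tested numerically in \cite{CCWG13} also fit our framework. Suppose that the chain of pairs (current position, previous position) is irreducible, and that its invariant law $\tilde\pi$ has first marginal $\pi$. Attach the row $\sqrt{\tilde\pi_{ii'}/\pi_i}\,a_i^*$ to the pair $(i,i')$. This changes neither $A^*A$, $L$ nor $A_m$, so Proposition~\ref{prop:main} holds with the gap of the chain of pairs. Scalar Bernstein inequalities under this non-reversible gap were obtained in \cite{HuangLi24} and, using resolvents, in \cite{Zhu26}.
\end{remark}

\section{Optimality and discussion}

We now show that \eqref{eq:main} has the right order. Let $d,L,s\geq1$ be integers with $L\leq2^d$ and $s\leq2^{d-1}$, and let $n=2^d+L-1$. Let $H$ be the Walsh matrix, with entries $2^{-d/2}(-1)^{\langle i,j\rangle}$ for $i,j\in\F_2^d$. For $0<\epsilon\leq1$, we consider
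\begin{equation}
\label{eq:example}
A=H\oplus I_{L-1},\qquad P_{ij}=(1-\epsilon)\one\{i=j\}+\epsilon\pi_j,
\end{equation}
with $\pi_i=\|a_i\|_\infty^2/L$. The matrix $A$ is orthogonal with $\sum_i\|a_i\|_\infty^2=L$, and the chain is reversible with $\epsilon(P)=\epsilon$. This example thus belongs to the original setting of \cite{CCWG13}.

We adapt the second moment argument of \cite{Blasiok23}, which requires $s$ and $n/s$ to exceed a power of $\log n$. The version below uses affine subspaces and covers all sparsity levels.

\begin{lemma}
\label{lem:flats}
Let $1\leq k\leq d$ and $h=d-k$. Draw $N\leq2^kk(h+1)/27$ independent uniform points of $\F_2^d$. With probability at least $1/6$, some affine subspace of dimension $h$ contains none of them.
\end{lemma}

\begin{proof}
Let $Z$ be the number of such subspaces. Let $W,W'$ be independent uniform affine subspaces of dimension $h$, and set $\alpha=2^{-k}\leq1/2$ and $\beta=|W\cap W'|/2^d$. Then
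\begin{equation*}
\frac{\Exp Z^2}{(\Exp Z)^2}=\Exp\Bigl(1+\frac{\beta-\alpha^2}{(1-\alpha)^2}\Bigr)^N .
\end{equation*}
The pairs with $\beta\leq\alpha^2$ contribute at most $1$. For the other pairs, $W\cap W'$ has dimension $h-r$ with $0\leq r<\min(k,h+1)$, and $\beta=2^{-k-r}$. Set $\gamma_r=(k-r)(h+1-r)$.

By the product formula for Gaussian binomial coefficients, $W$ contains at most $4\cdot2^{r(h-r)}2^r$ affine subspaces of dimension $h-r$. Each is spanned by $h-r+1$ affinely independent points, so it lies in $W'$ with probability at most $2^{-k(h-r+1)}$. The value $r$ therefore has probability at most $4\cdot2^{-\gamma_r}$.

Next, $k(h+1)\leq(r+1)^2\gamma_r$ and $(r+1)^22^{-r}\leq9/4$. For this value of $r$, the integrand is thus at most $e^{4N\beta}\leq e^{\gamma_r/3}\leq2^{\gamma_r/2}$. Since $\gamma_r\geq(\min(k,h+1)-r)^2$, we get
\begin{equation*}
\frac{\Exp Z^2}{(\Exp Z)^2}\leq1+4\sum_{j\geq1}2^{-j^2/2}\leq6 .
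\end{equation*}
Hence $\Prob(Z>0)\geq1/6$.
\end{proof}

\begin{prop}
\label{prop:lower}
Let $A$ and $P$ be given by \eqref{eq:example}, and let $0<\eta\leq1/25$. If $A_m$ is injective on the $s$-sparse real vectors with probability at least $1-\eta$, then
\begin{equation*}
m\geq c\,\frac{Ls}{\epsilon}\Bigl[\log(2s)\log\frac{en}{s}+\log\frac1\eta\Bigr].
\end{equation*}
\end{prop}

\begin{proof}
Let $k=\lfloor\log_2(2s)\rfloor$ and $h=d-k$, so that $s<2^k\leq2s$. Suppose that $X_1,\dots,X_m$ avoid an affine subspace $W\subset\F_2^d$ of dimension $h$. The vector $z=(H\one_W,0)$ has exactly $2^k$ non-zero entries, and $Az=(\one_W,0)$, so $A_mz=0$. Since $z$ is a difference of two $s$-sparse vectors, injectivity fails.

At each step after the first, the chain makes a new draw from $\pi$ with probability $\epsilon$, and otherwise stays in place. Let $N$ be the number of new draws that fall in $\F_2^d$. Its mean is at most $\epsilon m/L$, so $N\leq2\epsilon m/L$ with probability at least $1/2$. Given $N$, these draws are independent and uniform. The point $X_1$ is independent of them, and it avoids any given $W$ with probability at least $1/2$. If $2\epsilon m/L\leq2^kk(h+1)/27$, Lemma~\ref{lem:flats} thus shows that injectivity fails with probability at least $1/24>\eta$. Therefore
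\begin{equation*}
m\geq\frac{Ls\,k(h+1)}{54\,\epsilon}\geq c\,\frac{Ls}{\epsilon}\log(2s)\log\frac{en}s ,
\end{equation*}
where we used $h+1\geq\log_2(2^d/s)\geq1$ and $n\leq2^{d+1}$.

Moreover, a fixed $W$ has $\pi(W)=2^{-k}/L\leq1/2$. It is avoided with probability
\begin{equation*}
(1-\pi(W))(1-\epsilon\pi(W))^{m-1}\geq\tfrac12e^{-2\epsilon m/(Ls)} .
\end{equation*}
This is at most $\eta$, so $m\geq c\,\epsilon^{-1}Ls\log(1/\eta)$. Averaging the two lower bounds ends the proof.
\end{proof}

Proposition~\ref{prop:lower} applies to every reconstruction method. It is a worst case statement, and a particular matrix or chain may need fewer measurements. As in \cite{CCWG13}, $m$ is the length of the trajectory, repeated locations included.

In practice, the gap remains the limiting quantity, since it is small for local walks on a large grid. The chain $P^{(\alpha)}$ of \cite{CCWG13} jumps to an independent location with probability $\alpha$. It acts as $(1-\alpha)P$ on centered functions, so $\epsilon(P^{(\alpha)})\geq\alpha$ whether or not $P$ is reversible, and \eqref{eq:main} is sufficient with $\alpha$ in place of the gap.

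Finally, \eqref{eq:RE} is a one-sided estimate, which is all that reconstruction needs. We do not know whether the two-sided restricted isometry property holds under \eqref{eq:main} for every chain. We have not tried to optimize the constants.

\section{Conclusion}

We determined, up to an absolute constant, the worst case length of a Markovian trajectory needed to recover all sparse signals. The guarantee of \cite{CCWG13} was quadratic in both sparsity and coherence. It becomes linear in the coherence, and its dependence on the sparsity is the optimal one for independent sampling. The spectral gap is the only property of the chain that is used.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{Candes06}
E.~Cand\`es, J.~Romberg, and T.~Tao, ``Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information,'' {\em IEEE Trans. Inf. Theory}, vol.~52, no.~2, pp.~489--509, 2006.

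\bibitem{Donoho06}
D.~L. Donoho, ``Compressed sensing,'' {\em IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp.~1289--1306, 2006.

\bibitem{Lustig07}
M.~Lustig, D.~L. Donoho, and J.~M. Pauly, ``Sparse MRI: The application of compressed sensing for rapid MR imaging,'' {\em Magn. Reson. Med.}, vol.~58, no.~6, pp.~1182--1195, 2007.

\bibitem{RV08}
M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' {\em Comm. Pure Appl. Math.}, vol.~61, no.~8, pp.~1025--1045, 2008.

\bibitem{Bourgain14}
J.~Bourgain, ``An improved estimate in the restricted isometry problem,'' in {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~2116, pp.~65--70. Springer, 2014.

\bibitem{HR17}
I.~Haviv and O.~Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in {\em Geometric Aspects of Functional Analysis}, pp.~163--179. Springer, 2017.

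\bibitem{BDJR21}
S.~Brugiapaglia, S.~Dirksen, H.~C. Jung, and H.~Rauhut, ``Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs,'' {\em Appl. Comput. Harmon. Anal.}, vol.~53, pp.~231--269, 2021.

\bibitem{BIK26}
W.~Burstein, A.~Iosevich, and B.~Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568, 2026.

\bibitem{Blasiok23}
J.~B{\l}asiok, P.~Lopatto, K.~Luh, J.~Marcinek, and S.~Rao, ``An improved lower bound for sparse reconstruction from subsampled Walsh matrices,'' {\em Discrete Analysis}, 2023:3.

\bibitem{CCWG13}
N.~Chauffert, P.~Ciuciu, P.~Weiss, and F.~Gamboa, ``From variable density sampling to continuous sampling using Markov chains,'' arXiv:1307.6960, 2013.

\bibitem{CCKW14}
N.~Chauffert, P.~Ciuciu, J.~Kahn, and P.~Weiss, ``Variable density sampling with continuous trajectories. Application to MRI,'' arXiv:1311.6039, 2013.

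\bibitem{Chatterjee23}
S.~Chatterjee, ``Spectral gap of nonreversible Markov chains,'' arXiv:2310.10876, 2023.

\bibitem{Pisier81}
G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' in {\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, exp.~5. \'Ecole Polytechnique, 1981.

\bibitem{LP04}
C.~A. Le\'on and F.~Perron, ``Optimal Hoeffding bounds for discrete reversible Markov chains,'' {\em Ann. Appl. Probab.}, vol.~14, no.~2, pp.~958--970, 2004.

\bibitem{Miasojedow12}
B.~Miasojedow, ``Hoeffding's inequalities for geometrically ergodic Markov chains on general state space,'' arXiv:1201.2265, 2012.

\bibitem{Oliveira16}
R.~I. Oliveira, ``The lower tail of random quadratic forms with applications to ordinary least squares,'' {\em Probab. Theory Related Fields}, vol.~166, pp.~1175--1194, 2016.

\bibitem{Catoni07}
O.~Catoni, {\em PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}, IMS Lecture Notes Monogr. Ser., vol.~56, 2007.

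\bibitem{HuangLi24}
D.~Huang and X.~Li, ``Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof,'' arXiv:2408.04930, 2024.

\bibitem{Zhu26}
J.-X. Zhu, ``Bernstein-type inequalities for Markov processes via resolvent estimates,'' arXiv:2611.21444, 2026.

\end{thebibliography}
}

\end{document}
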